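\documentclass[10pt]{amsart}
\usepackage{amsmath,amssymb,amsthm,hyperref}
\allowdisplaybreaks[1]

\theoremstyle{plain}
\newtheorem{thm}{Theorem}[section]
\newtheorem{lemma}[thm]{Lemma}
\newtheorem{corollary}[thm]{Corollary}
\newtheorem{proposition}[thm]{Proposition}
\theoremstyle{definition}
\newtheorem{algorithm}[thm]{Algorithm}
\numberwithin{equation}{section}

\newcommand{\tr}{\operatorname{tr}}
\newcommand{\Ent}{\operatorname{Ent}}
\newcommand{\Rd}{\operatorname{Rd}}
\newcommand{\eps}{\varepsilon}
\newcommand{\Fr}{\mathrm{F}}
\newcommand{\bA}{\mathbf{A}}
\newcommand{\bB}{\mathbf{B}}
\newcommand{\bE}{\mathbf{E}}
\newcommand{\bM}{\mathbf{M}}
\newcommand{\bT}{\mathbf{T}}
\newcommand{\bW}{\mathbf{W}}
\newcommand{\Gin}{\Gamma_{\mathrm{in}}}
\newcommand{\Gout}{\Gamma_{\mathrm{out}}}

\title[Optimal acceleration for quantum optimal transport]{Optimally accelerated dual ascent for entropically regularised quantum optimal transport}
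\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
We give an explicit method for quantum optimal transport in dimension $d$, with a Hamiltonian of norm at most one and entropic regularisation $\eps\in[0,1]$. For arbitrary marginals, it finds an exact coupling and potentials with duality gap at most $\delta$ in $O(\log^5(d/\delta)/\sqrt{\delta(\delta+\eps)})$ iterations. Up to logarithms, this is the rate $1/(\eps n^2)$ with regularisation and $1/n$ without. We also prove that, up to logarithms, no method built from products, matrix functions and $n$ rounds of partial traces has a better rate.
\end{abstract}

\maketitle
\tableofcontents

\section{Introduction}

Static quantum optimal transport asks for a state of least energy on a bipartite system whose two reduced states $\rho$ and $\sigma$ are prescribed. With an entropy term of weight $\eps$, it becomes a free energy problem at temperature $\eps$. Sinkhorn iterations for this problem were shown to converge in \cite{FGP,CGMP}, but each of their steps is a nonlinear matrix equation. Randig and von Renesse \cite{RvR} replaced these steps by explicit gradient steps and proved linear convergence. The rate that their proof guarantees is exponentially small in $1/(\eps\lambda_{\min}(\rho\otimes\sigma))$. This leaves open how many explicit steps the problem really needs.

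For classical transport with bounded cost, Sinkhorn's algorithm has the rate $1/(\eps n)$ \cite{DGK}. The unregularised problem can be solved to accuracy $\delta$ in $1/\delta$ parallel steps, up to logarithms \cite{JST}, by means of area convexity \cite{She}. An accelerated Sinkhorn method is studied in \cite{CX}. Much less is known in the quantum case. The $1/n$ analysis of Bregman projections in \cite[App.\ C.1]{Pey} is conditional on an operator norm bound for the dual iterates. The matrix version of area convexity \cite{JT} needs a dual variable that ranges over a cube. Further dual methods for regularised semidefinite programs can be found in \cite{CL,CGMPP}. Interior point methods reach high accuracy, but the bounds on their number of iterations grow like a power of the dimension, cf.\ \cite{Fri} for quantum transport.

Two features of the classical problem are missing here. First, the potentials are unbounded. For two qubits with $C=-|00\rangle\langle11|-|11\rangle\langle00|$, $\rho=\sigma=\operatorname{diag}(1-t,t)$ and $\eps=0$, the optimal value is $-2\sqrt{t(1-t)}$. So optimal potentials have size at least of order $t^{-1/2}$, and a marginal error $t$ can change the value by $\sqrt t$. Second, the matrix exponential is not operator monotone. A small change of the potentials can therefore multiply a marginal by a huge factor in some direction.

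We show that full acceleration is nevertheless possible. An explicit method reaches the rate $1/(n+\eps n^2)$, up to logarithms, with no assumption on the spectra of the marginals (Theorem \ref{thm:upper}). This rate is optimal, at every temperature, in a class of methods that contains ours and that of \cite{RvR} (Theorem \ref{thm:lower}). To our knowledge, no accelerated rate that is uniform in the marginals and polylogarithmic in the dimension was known, even for $\eps=0$.

Several ingredients have well-known ancestors. The outer scheme is the matrix multiplicative weights method \cite{AK} with restarts, and with a regulariser that grows in time as in \cite{DHS}. Excessive marginals are paid for by a separate step, as are large gradients in \cite{AO}. We remove them by a matrix version of the doubling and freezing procedure for fractional matchings. The potentials are controlled by the dyadic decomposition of Rademacher and Menshov and by pinching \cite{Hay}. The final rounding follows the pattern of \cite{AWR} and uses contractions in the spirit of \cite{DR}. The lower bound uses a path, as do the lower bounds for gradient methods in \cite{Nes}.

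\section{Setting and presentation of the results}

\subsection{Operators and norms}
Let $\mathcal H_1,\mathcal H_2$ be Hilbert spaces of finite dimensions $d_1,d_2$, and let $d=d_1d_2$. Scalars stand for multiples of the identity. We write $U\oplus V=U\otimes1+1\otimes V$, and $\tr_i$ is the partial trace over $\mathcal H_i$. The operator, Frobenius and trace norms are $\|\cdot\|$, $\|\cdot\|_\Fr$ and $\|\cdot\|_1$. We put $\langle X,Y\rangle=\operatorname{Re}\tr(X^\dagger Y)$ and $\|X\|_W^2=\langle X,WX\rangle$ for $W>0$. The relative entropy of $A\ge0$ and $B>0$ is
\[
\Ent(A|B)=\tr(A\log A-A\log B-A+B).
\]
For $A>0$, the operator $\lfloor A\rfloor$ is obtained by rounding each eigenvalue down to an integer power of two. Thus $A/2\le\lfloor A\rfloor\le A$.

\subsection{Primal and dual problem}
Let $\rho$ and $\sigma$ be states on $\mathcal H_1$ and $\mathcal H_2$, possibly singular. Let $C$ be self-adjoint on $\mathcal H_1\otimes\mathcal H_2$, and let $\eps\ge0$. After rescaling, we may assume throughout that $\|C\|\le1$ and $\eps\le1$. A \emph{coupling} is an operator $\Gamma\ge0$ with $\tr_2\Gamma=\rho$ and $\tr_1\Gamma=\sigma$. The primal problem is to minimise
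\[
F(\Gamma)=\tr(C\Gamma)+\eps\tr(\Gamma\log\Gamma)
\]
over all couplings. We call its value $F_*$. The dual functional is
\begin{align}
D(U,V)&=\min_{\Xi\text{ state}}\big\{F(\Xi)+\langle U\oplus V,\rho\otimes\sigma-\Xi\rangle\big\}\label{eq:dual}\\
&=\tr(U\rho)+\tr(V\sigma)-\eps\log\tr\exp\Big(\frac{U\oplus V-C}{\eps}\Big).\nonumber
\end{align}
For $\eps=0$, the last term is read as $-\lambda_{\max}(U\oplus V-C)$. For $\eps>0$, this is the functional of \cite{FGP,RvR}, maximised over additive constants. Clearly $D(U,V)\le F_*$. If $\eps>0$, the minimiser $\Xi$ in \eqref{eq:dual} is the normalised exponential, and every coupling satisfies
\begin{equation}\label{eq:gap}
F(\Gamma)-D(U,V)=\eps\Ent(\Gamma|\Xi).
\end{equation}

\subsection{Parameters}
Fix an accuracy $0<\delta\le1/2$. Let $\ell$ be the least positive integer for which $\lambda:=2^{1-\ell}$ satisfies
\begin{equation}\label{eq:ell}
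d\lambda\le2^{-58}\ell^{-23}\delta^3 .
\end{equation}
Then $\ell\ge59$ and $\ell=O(\log(d/\delta))$. Put
\[
K=2^7\ell^6,\qquad \eta=\frac1{16K},\qquad s=\frac\eta\ell=2^{-11}\ell^{-7},\qquad\gamma=32s^2\ell^4 .
\]
Let $R_1=\rho+\lambda$ and $R_2=\sigma+\lambda$. Each $\lfloor R_i\rfloor$ has at most $\ell$ distinct eigenvalues. Define $\mathcal P_i(Y)=\sum_PPYP$, where $P$ runs over the spectral projections of $\lfloor R_i\rfloor$. For $Y\ge0$ one has
\begin{equation}\label{eq:pinch}
Y\le\ell\,\mathcal P_i(Y),\qquad \tr(R_i\mathcal P_i(Y))\le2\tr(\lfloor R_i\rfloor Y)\le2\tr(R_iY).
\end{equation}
The first bound is the pinching inequality. It is a case of the Cauchy--Schwarz inequality
\begin{equation}\label{eq:CS}
\Big(\sum_{j=1}^mZ_j\Big)\Big(\sum_{j=1}^mZ_j\Big)^\dagger\le m\sum_{j=1}^mZ_jZ_j^\dagger .
\end{equation}

\subsection{Gradients and marginal errors}
We truncate the logarithm. Let $h(0)=0$ and $h'(t)=\log\min\{\max\{t,\lambda\},1\}$. For $\Gamma\ge0$ set
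\[
F_\lambda(\Gamma)=\tr(C\Gamma)+\eps\tr h(\Gamma),\qquad\nabla F_\lambda(\Gamma)=C+\eps h'(\Gamma).
\]
The function $F_\lambda$ is convex, and $\|\nabla F_\lambda\|\le2\ell$. Since $0\le h(t)-(t\log t-t)\le\lambda$ on $[0,1]$,
\begin{equation}\label{eq:trunc}
0\le F_\lambda-F+\eps\le d\lambda\qquad\text{on states.}
\end{equation}

Bold letters denote pairs $\bA=(A_1,A_2)$ of self-adjoint operators on $\mathcal H_1$ and $\mathcal H_2$. For such pairs we put
\[
\bA^\oplus=A_1\oplus A_2,\qquad(\bA,\bB)=\sum_{i=1}^2\operatorname{Re}\tr(R_iA_iB_i),\qquad|\bA|^2=(\bA,\bA).
\]
The \emph{relative marginal error} $\bE(\Gamma)=(E_1,E_2)$ of $\Gamma\ge0$ is defined by
\[
\tfrac12(R_1E_1+E_1R_1)=\rho-\tr_2\Gamma,\qquad\tfrac12(R_2E_2+E_2R_2)=\sigma-\tr_1\Gamma .
\]
These equations are solved entrywise in an eigenbasis of $R_i$. For every pair $\bA$,
\begin{equation}\label{eq:E}
\langle\bA^\oplus,\rho\otimes\sigma-\Gamma\rangle=(\bA,\bE(\Gamma)).
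\end{equation}

Call $\Gamma\ge0$ \emph{dominated} if $\tr_2\Gamma\le KR_1$ and $\tr_1\Gamma\le KR_2$. The solution map $Y\mapsto2\int_0^\infty e^{-tR_i}Ye^{-tR_i}\,\mathrm dt$ of the equations above preserves order and sends $R_i$ to $1$. So a dominated $\Gamma$ satisfies
\begin{equation}\label{eq:dom}
-K\le E_i\le1,\qquad\tr\Gamma\le2K,\qquad\tr\big(\Gamma(\bA^\oplus)^2\big)\le2K|\bA|^2\quad\text{for all }\bA.
\end{equation}

\subsection{Description of the algorithms}
The method ascends in the direction $\bE$, with momentum. By \eqref{eq:dom}, such steps are safe at dominated operators. The first subroutine therefore shrinks a factor $Y$ to a factor $\tilde X$ for which $\tilde X\tilde X^\dagger$ is dominated. It also returns a pair $\bM$ that acts as a Lagrange multiplier for this change.

\begin{algorithm}[Filter]\label{alg:filter}
The input is an operator $Y$ on $\mathcal H_1\otimes\mathcal H_2$ and a pair $\bW$ such that $W_i\ge1/2$ commutes with $\lfloor R_i\rfloor$. Put
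\[
\Omega=\Omega(\bW)=\tfrac12\big(\lfloor W_1\rfloor\oplus\lfloor W_2\rfloor\big).
\]
A \emph{cell} of $\mathcal H_i$ is the projection onto a joint eigenspace of $\lfloor R_i\rfloor$ and $\lfloor W_i\rfloor$. Start with $\tilde X=0$ and $\bM=0$. For each cell $P_0$ of $\mathcal H_1$ and each cell $Q_0$ of $\mathcal H_2$, do the following.
\begin{enumerate}
\item Let $r_1,r_2,\omega$ be the values of $\lfloor R_1\rfloor,\lfloor R_2\rfloor,\Omega$ on $P_0,Q_0,P_0\otimes Q_0$. Set $P=P_0$ and $Q=Q_0$.
\item For $\theta=2^{2\ell-1},2^{2\ell-2},\dots,2$:
\begin{enumerate}
\item Set $Z=\theta^{-1}(P\otimes Q)Y$. Let $P'$ be the spectral projection of $\tr_2(ZZ^\dagger)$ for $(2r_1,\infty)$. Add $(P'\otimes Q)Z$ to $\tilde X$, add $(\theta-1)\omega P'$ to $M_1$, and replace $P$ by $P-P'$.
\item Set $Z=\theta^{-1}(P\otimes Q)Y$. Let $Q'$ be the spectral projection of $\tr_1(ZZ^\dagger)$ for $(2r_2,\infty)$. Add $(P\otimes Q')Z$ to $\tilde X$, add $(\theta-1)\omega Q'$ to $M_2$, and replace $Q$ by $Q-Q'$.
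\end{enumerate}
\item Add $(P\otimes Q)Y$ to $\tilde X$.
\end{enumerate}
Return $\tilde X$ and $\bM$. We call the input \emph{admissible} if $\|Y\|_\Fr\le1/\lambda$ and $\|W_i\|<1/\lambda$.
\end{algorithm}

The second subroutine turns an approximate coupling into an exact one.

\begin{algorithm}[Rounding]\label{alg:round}
The input is $\Gamma\ge0$. Let $(E_1,E_2)=\bE(\Gamma)$, and let $E_i^+$ be the positive part of $E_i$.
\begin{enumerate}
\item Solve $\frac12(R_i^{1/2}B_i+B_iR_i^{1/2})=E_i^+$ and put $J_i=\frac12(R_i^{1/2}B_i-E_i)$.
\item Put $S_1=\rho^{1/2}R_1^{-1/2}(1+J_1)^{-1}$ and $S_2=\sigma^{1/2}R_2^{-1/2}(1+J_2)^{-1}$.
\item With $\Gamma'=(S_1\otimes S_2)\Gamma(S_1\otimes S_2)^\dagger$, return
\[
\Rd(\Gamma)=\Gamma'+\frac{(\rho-\tr_2\Gamma')\otimes(\sigma-\tr_1\Gamma')}{1-\tr\Gamma'} .
\]
The fraction is omitted if $\tr\Gamma'=1$.
\end{enumerate}
\end{algorithm}

The momentum $\bA_k$ of the main method is large in operator norm. We compensate for this by a weight $\bW_k$ inside the matrix exponential, which shortens the step only in the directions where the momentum has been large.

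If $n$ is a power of two, the \emph{dyadic intervals} are the sets $I=\{j2^i,\dots,(j+1)2^i-1\}$ contained in $\{0,\dots,n-1\}$. Sums over $I$ range over these. Given pairs $\bE_j$, we write $\bE_I=(E_{1,I},E_{2,I})=\sum_{j\in I}\bE_j$.

\begin{algorithm}[Accelerated dual ascent]\label{alg:main}
Set $\Gin=\rho\otimes\sigma$ and $\Delta=2$. While $\Delta>\delta$, carry out the following \emph{phase}.
\begin{enumerate}
\item Put $\vartheta=\sqrt{\Delta/(\Delta+\eps)}$ and $\tau=2^{-9}\ell^{-4}\vartheta$. Let $n$ be the least power of two with $n\ge2^{15}\ell^5\vartheta/\Delta$. Put $L_0=\log(\Gin+\lambda)+\ell$ and $\bW_0=(\frac12,\frac12)$.
\item For $k=0,\dots,n-1$, carry out the following \emph{iteration}.
\begin{enumerate}
\item With $W=\bW_k^\oplus$, compute
\[
X_k=W^{-1/2}\exp\Big(\tfrac12\big(W^{-1/2}L_kW^{-1/2}-\ell\big)\Big),\qquad G_k=\nabla F_\lambda(X_kX_k^\dagger).
\]
\item Put $\bA_k=s\sum_{I\ni k}\sum_{j\in I,\,j<k}\bE_j$ and $H_k=\tau G_k-\bA_k^\oplus$.
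\item Apply Algorithm \ref{alg:filter} to $Y_k=X_k-\Omega(\bW_k)^{-1}H_kX_k$ and $\bW_k$, with output $\tilde X_k,\bM_k$. Put $\tilde\Gamma_k=\tilde X_k\tilde X_k^\dagger$ and $\bE_k=\bE(\tilde\Gamma_k)$.
\item Put $\bT_k=\bA_k+\eta\bE_k-\bM_k$ and $L_{k+1}=L_k+\bT_k^\oplus-\tau G_k$.
\item Define $\bW_{k+1}$ by $W_{i,k+1}=\frac12+\gamma\,\mathcal P_i\big(\sum_{I\subset\{0,\dots,k\}}E_{i,I}^2\big)$.
\end{enumerate}
\item Put
\[
\bar\Gamma=\frac1n\sum_{k<n}\tilde\Gamma_k,\qquad\Gout=\Rd(\bar\Gamma),\qquad(U,V)=\frac1{\tau n}\Big(\sum_{k<n}\bT_k-2\ell\,\bW_n\Big).
\]
Replace $\Gin$ by $\Gout$ and $\Delta$ by $\Delta/2$.
\end{enumerate}
Return $\Gout$, $U$ and $V$ of the last phase.
\end{algorithm}

No step is implicit. An iteration consists of one matrix exponential and $O(\ell^5)$ sums, products, partial traces and spectral decompositions of matrices of size at most $d$. We assume exact arithmetic. The constants are chosen to keep the proofs short, and we make no claim about practical performance.

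\subsection{Convergence theorem and optimality}

\begin{thm}[Convergence of Algorithm \ref{alg:main}]\label{thm:upper}
Let $\|C\|\le1$, $0\le\eps\le1$ and $0<\delta\le1/2$, and let $\rho,\sigma$ be arbitrary states. Algorithm \ref{alg:main} stops after at most
\[
\frac{2^{18}\ell^5}{\sqrt{\delta(\delta+\eps)}}=O\bigg(\frac{\log^5(d/\delta)}{\sqrt{\delta(\delta+\eps)}}\bigg)
\]
iterations in total. It returns a coupling $\Gamma$ and potentials $U,V$ with
\[
F(\Gamma)-D(U,V)\le\delta .
\]
If $\eps>0$, then $\Gamma$ is within trace norm $\sqrt{8\delta/\eps}$ of the optimal coupling.
\end{thm}

For the lower bound, we count rounds of partial traces and allow all algebraic operations for free. Let $\mathcal A_0$ be the unital $*$-algebra generated by $C$, $\rho\otimes1$ and $1\otimes\sigma$. Let $\mathcal A_{n+1}$ be the $*$-algebra generated by $\mathcal A_n$ and by all $(\tr_2X)\otimes1$ and $1\otimes\tr_1X$ with $X\in\mathcal A_n$.

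These algebras are closed under inverses and functional calculus, and scalar coefficients may depend on the data in any way. The $n$-th iterate of the method of \cite{RvR}, started at zero, lies in $\mathcal A_{2n}$. This remains true with any step sizes, any momentum and any preconditioning by functions of the marginals. The output of Algorithm \ref{alg:main} after $n$ iterations in total lies in $\mathcal A_{6\ell n}$. The model does not count an exact Newton step or an implicit Sinkhorn step as a single round.

\begin{thm}[Optimality of the rate]\label{thm:lower}
There is an absolute constant $c>0$ with the following property. For all $n\ge2$ and $\eps\in[0,1]$ there are $C,\rho,\sigma$ with $\|C\|\le1$ and $d\le8(n+3)^2$ such that every coupling $\Gamma\in\mathcal A_n$ satisfies
\[
F(\Gamma)-F_*\ge\frac{c}{n+\eps n^2\log n}.
\]
\end{thm}

So the number of rounds needed for accuracy $\delta$ is $1/\sqrt{\delta(\delta+\eps)}$, up to powers of $\log(d/\delta)$. In particular, even for $\eps=1$, no such method produces couplings that converge linearly with constants independent of the data. This is in contrast to the classical Sinkhorn algorithm \cite{FL}.

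The proof of Theorem \ref{thm:upper} follows the weighted partition function
\[
\Phi(L,W)=\tr\exp\big(W^{-1/2}LW^{-1/2}-\ell\big).
\]
Its core is the next estimate, which has no error term of second order in the step.

\begin{lemma}[Progress in one iteration]\label{lem:step}
Suppose that the input of the filter in iteration $k$ is admissible. Then for every $\Xi\ge0$,
\begin{align*}
\Phi(L_k,\bW_k^\oplus)-\Phi(L_{k+1},\bW_k^\oplus)
&\ge\tau\big(F_\lambda(\tilde\Gamma_k)-F_\lambda(\Xi)+\langle G_k,\Xi\rangle\big)\\
&\quad-\langle\bT_k^\oplus,\rho\otimes\sigma\rangle+(\bA_k,\bE_k)+\tfrac\eta2|\bE_k|^2 .
\end{align*}
\end{lemma}

\section{Proof of Lemma \ref{lem:step} and Theorem \ref{thm:upper}}

We first study the filter, the momentum and the function $\Phi$. Then we show that each phase halves the error. Fix a phase. Since $\delta<\Delta\le2$, we have $\delta\le\vartheta\le1$ and $n\le2^{16}\ell^5/\delta$. Hence \eqref{eq:ell} gives
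\begin{equation}\label{eq:small}
8K\ell^2n^3\le\frac1\lambda,\qquad\frac{4\ell d\lambda}\tau+32\ell\sqrt{d\lambda}\le\frac\Delta8 .
\end{equation}
In particular $n\le2^{\ell-1}$, so the dyadic intervals have at most $\ell$ different lengths.

\begin{lemma}[Properties of the filter]\label{lem:filter}
For an admissible input of Algorithm \ref{alg:filter}, the operator $\tilde\Gamma=\tilde X\tilde X^\dagger$ is dominated. Moreover, there is an operator $N$ with
\[
0\le N\le\bM^\oplus,\qquad(\Omega+N)\tilde X=\Omega Y,\qquad\langle N,\tilde\Gamma\rangle\ge\langle\bM^\oplus,\rho\otimes\sigma\rangle .
\]
\end{lemma}

\begin{proof}
By the marginals of an operator $Z$ we mean $\tr_2(ZZ^\dagger)$ and $\tr_1(ZZ^\dagger)$. Multiplying $Z$ on the left by a tensor product of projections does not increase their operator norms.

Fix two cells. For the first value of $\theta$ we have $\|Z\|_\Fr^2\le2^{-2\ell}\le r_i$. After steps (a) and (b), the marginals of $\theta^{-1}(P\otimes Q)Y$ are at most $2r_1$ and $2r_2$. Halving $\theta$ multiplies them by four. So every term added to $\tilde X$, including the one in step (3), has marginals at most $8r_1P_0$ and $8r_2Q_0$. There are at most $4\ell$ such terms. By \eqref{eq:CS}, the first marginal of $(P_0\otimes Q_0)\tilde X$ is at most $128\ell^2r_1P_0$.

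By admissibility, $\lfloor W_i\rfloor$ has at most $\ell$ distinct eigenvalues. So each space has at most $\ell^2$ cells. Using \eqref{eq:CS} again,
\[
\tr_2\tilde\Gamma\le\ell^2\sum_{P_0}P_0(\tr_2\tilde\Gamma)P_0=\ell^2\sum_{P_0,Q_0}\tr_2\big((P_0\otimes Q_0)\tilde\Gamma(P_0\otimes Q_0)\big)\le128\ell^6\lfloor R_1\rfloor .
\]
The same argument applies to $\tr_1\tilde\Gamma$. Thus $\tilde\Gamma$ is dominated.

Now consider all projections $\Pi=P'\otimes Q$ from step (a), $\Pi=P\otimes Q'$ from step (b) and $\Pi=P\otimes Q$ from step (3). Attach to each the current values $\theta_\Pi$ and $\omega_\Pi$, with $\theta_\Pi=1$ in step (3). These projections are mutually orthogonal and sum to $1$. We have $\Omega=\sum\omega_\Pi\Pi$ and $\tilde X=\sum\theta_\Pi^{-1}\Pi Y$. So
\[
N=\sum_\Pi(\theta_\Pi-1)\omega_\Pi\Pi
\]
satisfies $(\Omega+N)\tilde X=\Omega Y$. Since $P'\otimes Q\le P'\otimes1$ and $P\otimes Q'\le1\otimes Q'$, it also satisfies $0\le N\le\bM^\oplus$. For $\Pi=P'\otimes Q$, the choice of $P'\le P_0$ gives
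\[
\langle\Pi,\tilde\Gamma\rangle=\tr\big(P'\tr_2(ZZ^\dagger)\big)\ge2r_1\tr P'\ge\tr(\rho P').
\]
Likewise $\langle P\otimes Q',\tilde\Gamma\rangle\ge\tr(\sigma Q')$. Multiplying by $(\theta_\Pi-1)\omega_\Pi$ and summing gives the last claim.
\end{proof}

The next lemma says that the weights dominate the momentum, and that the momentum gains twice as much as the weights cost.

\begin{lemma}[Momentum and weights]\label{lem:momentum}
Let $\Sigma=\sum_I|\bE_I|^2$. Then
\begin{enumerate}
\item[(a)] $\pm\bA_k^\oplus\le\frac18\bW_k^\oplus$ for every $k<n$;
\item[(b)] $\sum_{k<n}\big((\bA_k,\bE_k)+\frac\eta2|\bE_k|^2\big)\ge\frac s2\Sigma$;
\item[(c)] $2\ell\langle\bW_n^\oplus-1,\rho\otimes\sigma\rangle\le\frac s4\Sigma$.
\end{enumerate}
\end{lemma}

\begin{proof}
(a) The set $\{0,\dots,k-1\}$ is the disjoint union of at most $\ell$ maximal dyadic intervals. A dyadic interval containing $k$ either contains such an interval or is disjoint from it. Hence $\bA_k=s\sum c_I\bE_I$, where the sum runs over the maximal intervals and $0\le c_I\le\ell$. By \eqref{eq:CS} and \eqref{eq:pinch},
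\[
A_{i,k}^2\le s^2\ell^4\,\mathcal P_i\Big(\sum_{I\subset\{0,\dots,k-1\}}E_{i,I}^2\Big)=\frac1{32}\Big(W_{i,k}-\frac12\Big).
\]
Now use $\pm a\le\frac1{16}+4a^2$.

(b) Each $k$ lies in at most $\ell$ dyadic intervals, and $s\ell=\eta$. So
\[
\sum_k(\bA_k,\bE_k)=s\sum_I\sum_{\substack{j,k\in I\\ j<k}}(\bE_j,\bE_k)=\frac s2\sum_I\Big(|\bE_I|^2-\sum_{k\in I}|\bE_k|^2\Big)\ge\frac s2\Sigma-\frac\eta2\sum_k|\bE_k|^2 .
\]

(c) By \eqref{eq:pinch}, the left side is at most $4\ell\gamma\Sigma=128s^2\ell^5\Sigma\le\frac s4\Sigma$.
\end{proof}

\begin{lemma}[The weighted partition function]\label{lem:Phi}
Let $L$ be self-adjoint and $W\ge1$. Put $X=W^{-1/2}\exp\big(\frac12(W^{-1/2}LW^{-1/2}-\ell)\big)$.
\begin{enumerate}
\item[(a)] If $W'\ge W$, then $\Phi(L,W')\le\Phi(L,W)+d\lambda$.
\item[(b)] For every self-adjoint $B$ there is an operator $X'$ with
\[
\Phi(L,W)-\Phi(L-B,W)\ge\langle X',BX'\rangle+\|X'-X\|_W^2 .
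\]
\item[(c)] If $W\le e^\ell$ and $\Xi$ is a state, then
\[
\Phi(L,W)\ge\langle L-\ell,\Xi\rangle-\tr(\Xi\log\Xi)+1-2\ell\langle W-1,\Xi\rangle .
\]
\end{enumerate}
\end{lemma}

This is proved in Appendix \ref{app:Phi}.

\begin{proof}[Proof of Lemma \ref{lem:step}]
We drop the index $k$ and write $W=\bW^\oplus$, $\Omega=\Omega(\bW)$ and $\Gamma=XX^\dagger$. We have $W\ge1$, and both $\|\tau G\|$ and $3\tau$ are at most $1/8$. Together with Lemma \ref{lem:momentum}(a), this gives
\begin{equation}\label{eq:order}
\pm H\le\tfrac14W\le\Omega\le\tfrac12W,\qquad\Omega\ge\tfrac12,\qquad\Omega+\bA^\oplus-3\tau\ge0 .
\end{equation}
Apply Lemma \ref{lem:Phi}(b) with $B=L_k-L_{k+1}=H+\bM^\oplus-\eta\bE^\oplus$. We have to bound $\langle X',BX'\rangle+\|X'-X\|_W^2$ from below.

Take $N$ from Lemma \ref{lem:filter} and consider the convex quadratic function
\[
q(X')=2\langle HX,X'-X\rangle+\langle X',NX'\rangle+\|X'-X\|_\Omega^2 .
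\]
The identity $(\Omega+N)\tilde X=\Omega X-HX$ says that its gradient vanishes at $\tilde X$. So $q(X')\ge q(\tilde X)+\frac12u^2$, where $u=\|X'-\tilde X\|_\Fr$. We expand $\langle X',HX'\rangle$ around $X$ and use $W+H\ge\Omega$ and $\bM^\oplus\ge N$. This yields
\begin{equation}\label{eq:s1}
\langle X',(H+\bM^\oplus)X'\rangle+\|X'-X\|_W^2\ge\langle H,\Gamma\rangle+q(\tilde X)+\tfrac12u^2 .
\end{equation}

Next we expand the term with $\bE$ around $\tilde X$. As $\tilde\Gamma$ is dominated, \eqref{eq:dom} gives $\bE^\oplus\le2$ and $\|\bE^\oplus\tilde X\|_\Fr^2\le2K|\bE|^2$. Since $\eta\le1/8$,
\begin{align}
\tfrac12u^2-\eta\langle X',\bE^\oplus X'\rangle
&\ge-\eta\langle\bE^\oplus,\tilde\Gamma\rangle-2\eta u\|\bE^\oplus\tilde X\|_\Fr+\tfrac14u^2\nonumber\\
&\ge-\eta\langle\bE^\oplus,\tilde\Gamma\rangle-8K\eta^2|\bE|^2\nonumber\\
&=-\eta\langle\bE^\oplus,\rho\otimes\sigma\rangle+\tfrac\eta2|\bE|^2 .\label{eq:s2}
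\end{align}
The last line uses \eqref{eq:E} and $8K\eta=1/2$.

It remains to estimate $\langle H,\Gamma\rangle+q(\tilde X)$. Put $Z=\tilde X-X$. Lemma \ref{lem:smooth} and the convexity of $F_\lambda$ give
\begin{align*}
\langle G,\Gamma\rangle+2\langle GX,Z\rangle
&\ge\langle G,\Gamma\rangle-F_\lambda(\Gamma)+F_\lambda(\tilde\Gamma)-3\|Z\|_\Fr^2\\
&\ge\langle G,\Xi\rangle-F_\lambda(\Xi)+F_\lambda(\tilde\Gamma)-3\|Z\|_\Fr^2 .
\end{align*}
By \eqref{eq:E}, we also have
\[
-\langle\bA^\oplus,\Gamma\rangle-2\langle\bA^\oplus X,Z\rangle=-\langle\bA^\oplus,\rho\otimes\sigma\rangle+(\bA,\bE)+\langle Z,\bA^\oplus Z\rangle .
\]
The terms quadratic in $Z$ add up to $\langle Z,(\Omega+\bA^\oplus-3\tau)Z\rangle\ge0$. With the last inequality of Lemma \ref{lem:filter}, we obtain
\begin{equation}\label{eq:s3}
\begin{split}
\langle H,\Gamma\rangle+q(\tilde X)&\ge\tau\big(F_\lambda(\tilde\Gamma)-F_\lambda(\Xi)+\langle G,\Xi\rangle\big)\\
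&\quad+\langle\bM^\oplus-\bA^\oplus,\rho\otimes\sigma\rangle+(\bA,\bE).
\end{split}
\end{equation}
Adding \eqref{eq:s1}, \eqref{eq:s2} and \eqref{eq:s3} proves the lemma.
\end{proof}

\begin{corollary}[Admissibility]\label{cor:adm}
In every iteration the input of the filter is admissible. Moreover $\bW_n^\oplus\le e^\ell$.
\end{corollary}

\begin{proof}
Let $k\le n$ and suppose that the inputs were admissible for all $j<k$. Then $\|E_{i,j}\|\le K$ for $j<k$. Since $\sum_I|I|^2\le2n^2$ and $\gamma K^2=\ell^2/8$, we get
\[
\|\bW_j^\oplus\|\le\ell^2n^2<1/\lambda\le e^\ell\qquad\text{for }j\le k .
\]
For $j<k$, take $\Xi=\tilde\Gamma_j$ in Lemma \ref{lem:step}. By \eqref{eq:E}, \eqref{eq:dom} and \eqref{eq:order}, its right side is at least
\[
\langle H_j,\tilde\Gamma_j\rangle-2\eta\ge-\tfrac12K\ell^2n^2-2\eta .
\]
By Lemma \ref{lem:Phi}(a), the number $\Phi(L_j,\bW_j^\oplus)$ therefore grows by at most $K\ell^2n^2$ per iteration. It starts at $1+d\lambda\le2$. With $W=\bW_k^\oplus$, we conclude that $\Phi(L_k,W)\le2K\ell^2n^3$.

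If $k<n$, then $\|X_k\|_W^2=\Phi(L_k,W)$. The bounds \eqref{eq:order} do not depend on admissibility, and they give $\|\Omega(\bW_k)^{-1}H_kX_k\|_W\le\|X_k\|_W$. By \eqref{eq:small},
\[
\|Y_k\|_\Fr^2\le\|Y_k\|_W^2\le8K\ell^2n^3\le\lambda^{-2}.
\]
So the input in iteration $k$ is admissible, and the claim follows by induction.
\end{proof}

The example in the introduction shows that rounding may cost the square root of the trace norm of the marginal error. In terms of $|\bE|$, the cost is linear.

\begin{proposition}[Rounding error]\label{prop:round}
For every $\Gamma\ge0$, the operator $\Rd(\Gamma)$ is well defined and is a coupling. It satisfies
\[
\|\Rd(\Gamma)-\Gamma\|_1\le16\big(|\bE(\Gamma)|+\sqrt{d\lambda}\big).
\]
\end{proposition}

This is proved in Appendix \ref{app:round}.

\begin{proof}[Proof of Theorem \ref{thm:upper}]
We show that if a phase starts from a coupling with $F(\Gin)\le F_*+\Delta$, then
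\[
g:=F(\Gout)-D(U,V)\le\Delta/2 .
\]
As $D(U,V)\le F_*$, the assumption then holds for the next phase. It holds for the first phase because $\|C\|\le1$ and, by subadditivity, $\rho\otimes\sigma$ has the largest entropy among all couplings.

Let $\Xi$ be a minimiser in \eqref{eq:dual} for the pair $(U,V)$ of the phase. Put $\bT=\sum_k\bT_k$ and $W=\bW_n^\oplus$. We sum Lemma \ref{lem:step} over $k$. The weights increase with $k$, so Lemma \ref{lem:Phi}(a) applies. With Lemma \ref{lem:momentum}(b) and the convexity of $F_\lambda$, we get
\begin{align*}
\Phi(L_0,1)-\Phi(L_n,W)+nd\lambda
&\ge\tau n\big(F_\lambda(\bar\Gamma)-F_\lambda(\Xi)\big)+\tau\sum_k\langle G_k,\Xi\rangle\\
&\quad-\langle\bT^\oplus,\rho\otimes\sigma\rangle+\tfrac s2\Sigma .
\end{align*}
On the other hand, $L_n-\ell=\log(\Gin+\lambda)+\bT^\oplus-\tau\sum_kG_k$. So Lemma \ref{lem:Phi}(c) gives
\[
\Phi(L_0,1)-\Phi(L_n,W)\le\Ent(\Xi|\Gin+\lambda)-\langle\bT^\oplus,\Xi\rangle+\tau\sum_k\langle G_k,\Xi\rangle+2\ell\langle W-1,\Xi\rangle .
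\]
By Lemma \ref{lem:momentum}(c), the last term is at most $2\ell\langle W,\Xi-\rho\otimes\sigma\rangle+\frac s4\Sigma$. The interval $I=\{0,\dots,n-1\}$ shows that $\Sigma\ge n^2\nu^2$, where $\nu=|\bE(\bar\Gamma)|$. We combine these bounds and divide by $\tau n$:
\[
F_\lambda(\bar\Gamma)-F_\lambda(\Xi)-\langle U\oplus V,\rho\otimes\sigma-\Xi\rangle\le\frac{\Ent(\Xi|\Gin+\lambda)}{\tau n}+\frac{d\lambda}\tau-\frac{sn}{4\tau}\nu^2 .
\]
The negative term pays for the rounding. Indeed, Proposition \ref{prop:round} and $\|\nabla F_\lambda\|\le2\ell$ give $F_\lambda(\Gout)\le F_\lambda(\bar\Gamma)+32\ell(\nu+\sqrt{d\lambda})$, and
\[
32\ell\nu-\frac{sn}{4\tau}\nu^2\le\frac{2^{10}\ell^2\tau}{sn}=\frac{2^{21}\ell^9\tau}n\le\frac\Delta8 .
\]
By \eqref{eq:trunc} and the choice of $\Xi$, it follows that
\begin{equation}\label{eq:g}
g\le\frac{\Ent(\Xi|\Gin+\lambda)}{\tau n}+\frac\Delta8+\frac{2d\lambda}\tau+32\ell\sqrt{d\lambda}.
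\end{equation}

Let $b=\|\Xi^{1/2}-\Gin^{1/2}\|_\Fr$, so that $b^2\le2$. If $\eps>0$, then Lemma \ref{lem:Hell} and \eqref{eq:gap} give
\[
\eps b^2\le F(\Gin)-D(U,V)\le\Delta+g .
\]
For $\eps=0$, the bound $\eps b^2\le\Delta+g$ is trivial. Hence $(\Delta+\eps)b^2\le3\Delta+g$, that is, $b^2\le\vartheta^2(3\Delta+g)/\Delta$. We also have $\|(\Gin+\lambda)^{1/2}-\Gin^{1/2}\|_\Fr^2\le d\lambda$. So the upper bound in Lemma \ref{lem:Hell} yields
\[
\frac{\Ent(\Xi|\Gin+\lambda)}{\tau n}\le\frac{2\ell(b^2+d\lambda)}{\tau n}\le\frac{3\Delta+g}{32}+\frac{2\ell d\lambda}\tau .
\]
Inserting this into \eqref{eq:g} and using \eqref{eq:small}, we find $g\le(3\Delta+g)/32+\Delta/4$. Thus $g\le\Delta/2$.

The last phase has $\Delta/2\le\delta$, which gives the bound on the duality gap. A phase has at most $2^{16}\ell^5/\sqrt{\Delta(\Delta+\eps)}$ iterations. This bound grows by a factor of at least $\sqrt2$ from one phase to the next, and $\Delta>\delta$ in the last phase. Summing the geometric series gives the number of iterations.

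Finally, let $\eps>0$. By \eqref{eq:gap} and Pinsker's inequality, both the returned coupling and the optimal coupling are within trace norm $\sqrt{2\delta/\eps}$ of $\Xi$.
\end{proof}

\section{Proof of Theorem \ref{thm:lower}}

The instance is a path along which a small amount of mass should be moved from one end to the other. After $n$ rounds, the two edges in the middle still look alike, so the mass has to leave the path. Entanglement makes leaving the path expensive even when $\eps$ is large. The notation of this section is independent of the algorithms.

\subsection{The instance}
Let $m\in\{n+2,n+3\}$ be even, and put $N=2m$. The \emph{vertices} are the integers in $[-m,m]$. The \emph{edges} are the $N$ numbers $e\in\mathbb Z+\frac12$ in this interval, and $e$ has the endpoints $e\pm\frac12$. Let $\mathcal H_1$ have an orthonormal basis labelled by the even vertices and all edges. Let $\mathcal H_2$ have one labelled by the odd vertices and an extra symbol $o$. Then $d=(3m+1)(m+1)\le2N^2\le8(n+3)^2$.

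For an edge $e$ with even endpoint $v$ and odd endpoint $w$, put $x_e=|e\rangle\otimes|o\rangle$ and $y_e=|v\rangle\otimes|w\rangle$. Let $\Pi$ be the projection onto the span of all other product basis vectors. Set
\[
a=64\eps\log N,\qquad q=\frac1{(2+a)^2},\qquad b=\frac{2+a}4,\qquad\varphi=\frac{qb}{8N(1+aN)}\le\frac qN .
\]
The Hamiltonian is
\[
C=\Pi-a\sqrt{q(1-q)}\sum_e\big(x_ey_e^\dagger+y_ex_e^\dagger\big).
\]
It satisfies $\|C\|\le1$. Let $\rho$ and $\sigma$ be the marginals of the state
\[
\Gamma'=\sum_e\chi_e\chi_e^\dagger,\qquad\chi_e=\sqrt{\frac{1-q}N}\;x_e+\sqrt{\frac qN+(-1)^{e-1/2}\varphi}\;y_e .
\]
Both partial traces of $x_ey_e^\dagger$ vanish, so $\rho$ and $\sigma$ are diagonal. Every edge has mass $(1-q)/N$, and every vertex other than $\pm m$ has mass $2q/N$. The two end vertices have masses $q/N+\varphi$ and $q/N-\varphi$.

\subsection{Mass outside the path}
Let $r\ge0$ be an integer. Let $\mathcal D_r$ consist of the diagonal operators whose entry at $|\alpha\rangle\otimes|\beta\rangle$ does not change when one of the labels $\alpha,\beta$ lies in $[-r,r]$ and is replaced by its negative. Let $\mathcal I_r$ consist of the sums $\sum_eY_e$, where $Y_e$ is supported on the span of $x_e,y_e$, and where $Y_e$ and $Y_{-e}$ have the same $2\times2$ matrix whenever $|e|\le r$.

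If $|e|\le r$, then both endpoints of $e$ lie in $[-r,r]$. Hence $\mathcal I_r$ is stable under multiplication by $\mathcal D_r$, and $\mathcal B_r=\mathcal D_r+\mathcal I_r$ is a unital $*$-algebra. For $r\ge1$ we have $\mathcal B_r\subset\mathcal B_{r-1}$.

Partial traces, tensored with the identity, map $\mathcal D_r$ into $\mathcal D_r$. They map $\mathcal I_r$ into $\mathcal D_{r-1}$, because the result is diagonal and its entry at a vertex involves only the adjacent edges. Since $C$, $\rho\otimes1$ and $1\otimes\sigma$ lie in $\mathcal B_{m-1}$, induction gives
\[
\mathcal A_n\subset\mathcal B_{m-1-n}\subset\mathcal B_1 .
\]

Let $\Gamma\in\mathcal A_n$ be a coupling and put $t_e=y_e^\dagger\Gamma y_e-q/N$. Then $t_{1/2}=t_{-1/2}$. For a vertex $v$, let $p_v$ be the sum of the diagonal entries of $\Gamma$ at those basis vectors in the range of $\Pi$ that have $v$ as a label. The marginal constraints read
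\[
t_{v-1/2}+t_{v+1/2}=-p_v\quad(|v|<m),\qquad|t_{m-1/2}+p_m|=\varphi .
\]
So $|t_{1/2}|\le p_0$, and $|t_{v+1/2}|\le|t_{v-1/2}|+p_v$ for $0<v<m$. Therefore
\begin{equation}\label{eq:off}
\varphi\le\sum_{v=0}^mp_v\le2\tr(\Pi\Gamma).
\end{equation}

\subsection{Comparison of free energies}
Let $U$ and $V$ be diagonal, with entry $a(1-q)/2$ at every vertex and entry $aq/2$ at every other label. Replacing $C$ by $\hat C=C+U\oplus V$ changes $F$ by a constant on the set of couplings. Call the new functional $\hat F$.

On the span of $x_e,y_e$, the operator $\hat C$ equals $a\psi_e\psi_e^\dagger$, where $\psi_e=\sqrt q\,x_e-\sqrt{1-q}\,y_e$. On the range of $\Pi$, it is at least $1+a/2=2b$. So $\hat C-b\Pi$ has $N$ eigenvalues equal to zero, and the remaining ones are at least $a/4=16\eps\log N$. The Gibbs variational principle and \eqref{eq:off} give
\[
\hat F(\Gamma)\ge b\tr(\Pi\Gamma)-\eps\log\big(N+dN^{-16}\big)\ge\frac{b\varphi}2-\eps\log N-2N^{-15}.
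\]
This also holds for $\eps=0$, since $\hat C\ge b\Pi$.

For $\Gamma'$, we have $|\psi_e^\dagger\chi_e|^2\le N\varphi^2/q$. The nonzero eigenvalues of $\Gamma'$ are $1/N\pm\varphi$, each with multiplicity $N/2$. Using $\log x\le x-1$, we obtain
\[
\hat F(\Gamma')\le\frac{aN^2\varphi^2}q-\eps\log N+\eps N^2\varphi^2\le\frac{2aN^2\varphi^2}q-\eps\log N\le\frac{b\varphi}4-\eps\log N .
\]
Hence
\[
F(\Gamma)-F_*\ge\frac{b\varphi}4-2N^{-15}=\frac1{512N(1+aN)}-2N^{-15}\ge\frac1{1024N(1+aN)} .
\]
The last step uses $1+aN\le64N^2$ and $N\ge4$. Since $N\le2n+6$ and $a=64\eps\log N$, the theorem follows. \qed

\appendix

\section{Trace inequalities}

Both lemmas of this section are standard consequences of Klein's argument. Let $A,B$ be self-adjoint, with orthonormal eigenbases $(u)$, $(v)$ and eigenvalues $a_u$, $b_v$. Then
\[
\tr(f(A)g(B))=\sum_{u,v}|u^\dagger v|^2f(a_u)g(b_v).
\]
So an inequality $\sum_jf_j(a)g_j(b)\ge0$ on the spectra implies $\sum_j\tr(f_j(A)g_j(B))\ge0$.

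\begin{lemma}[Relative entropy and square roots]\label{lem:Hell}
For $A\ge0$ and $B>0$, one has $\Ent(A|B)\ge\|A^{1/2}-B^{1/2}\|_\Fr^2$. If moreover $A\le1$ and $B\ge\lambda$, then $\Ent(A|B)\le\ell\,\|A^{1/2}-B^{1/2}\|_\Fr^2$.
\end{lemma}

\begin{proof}
By Klein's argument it suffices to treat numbers $a,b$. With $x=\sqrt{a/b}$, we have to compare $f(x)=2x^2\log x-x^2+1$ with $(x-1)^2$.

The lower bound follows from $\log x\ge1-1/x$. For $x\le1$, the bound $\log x\le x-1$ gives $f(x)\le(2x+1)(x-1)^2\le3(x-1)^2$. For $x\ge1$, the bound $\log x\le(x^2-1)/(2x)$ gives $2(2x-1)\log x\le(x-1)(3x-1)$. This is equivalent to $f(x)\le(2+2\log x)(x-1)^2$. Finally, $x^2\le1/\lambda$ and $2+\log(1/\lambda)\le\ell$.
\end{proof}

\begin{lemma}[Smoothness in the factor]\label{lem:smooth}
For all operators $X,Z$ on $\mathcal H_1\otimes\mathcal H_2$,
\[
F_\lambda\big((X+Z)(X+Z)^\dagger\big)\le F_\lambda(XX^\dagger)+2\langle\nabla F_\lambda(XX^\dagger)X,Z\rangle+3\|Z\|_\Fr^2 .
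\]
\end{lemma}

\begin{proof}
The function $f(x)=h(x^2)$ has a Lipschitz derivative, and $f''(x)=2h'(x^2)+4x^2h''(x^2)\le4$ almost everywhere. So $f(y)\le f(x)+f'(x)(y-x)+2(y-x)^2$ for all real $x,y$.

We apply Klein's argument to the self-adjoint dilations of $X+Z$ and $X$. The dilation of $X$ is $\hat X=\left(\begin{smallmatrix}0&X\\X^\dagger&0\end{smallmatrix}\right)$. One has $\tr f(\hat X)=2\tr h(XX^\dagger)$, and $f'(\hat X)$ is the dilation of $2h'(XX^\dagger)X$. Hence
\[
\tr h\big((X+Z)(X+Z)^\dagger\big)\le\tr h(XX^\dagger)+2\langle h'(XX^\dagger)X,Z\rangle+2\|Z\|_\Fr^2 .
\]
The claim follows from $\eps\le1$ and $\langle Z,CZ\rangle\le\|Z\|_\Fr^2$.
\end{proof}

\section{Estimates for the weighted partition function}\label{app:Phi}

\begin{proof}[Proof of Lemma \ref{lem:Phi}]
(a) The ordered eigenvalues $\kappa_j(W)$ of $W^{-1/2}LW^{-1/2}$ are the min-max values of the quotient $u^\dagger Lu/u^\dagger Wu$. When $W$ increases, a positive quotient does not increase, and a nonpositive one stays nonpositive. So $\kappa_j(W')\le\max\{\kappa_j(W),0\}$, and $e^{\kappa_j(W')}\le e^{\kappa_j(W)}+1$. Sum over $j$ and multiply by $e^{-\ell}\le\lambda$.

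(b) Put
\[
\Theta=\exp(W^{-1/2}LW^{-1/2}-\ell),\qquad\Theta'=\exp(W^{-1/2}(L-B)W^{-1/2}-\ell),
\]
and $X'=W^{-1/2}\Theta'^{1/2}$. Then
\[
\Ent(\Theta'|\Theta)=\Phi(L,W)-\Phi(L-B,W)-\langle X',BX'\rangle .
\]
By Lemma \ref{lem:Hell}, this is at least $\|\Theta'^{1/2}-\Theta^{1/2}\|_\Fr^2=\|X'-X\|_W^2$.

(c) By continuity we may assume $\Xi>0$. Let $f(t)=t\log t-t$. The operator $W^{1/2}\Xi W^{1/2}$ has the same spectrum as $\Xi'=\Xi^{1/2}W\Xi^{1/2}$. Therefore
\[
0\le\Ent(W^{1/2}\Xi W^{1/2}|\Theta)=\tr f(\Xi')-\langle L,\Xi\rangle+\ell\langle W,\Xi\rangle+\Phi(L,W).
\]
Since $\Xi\le\Xi'\le e^\ell$, the convexity of $\tr f$ gives
\[
\tr f(\Xi')-\tr f(\Xi)\le\langle\log\Xi',\Xi'-\Xi\rangle\le\ell\langle W-1,\Xi\rangle .
\]
As $\tr f(\Xi)=\tr(\Xi\log\Xi)-1$, the two displays give the claim.
\end{proof}

\section{Proof of the rounding estimate}\label{app:round}

\begin{proof}[Proof of Proposition \ref{prop:round}]
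Consider the first factor and drop the index. By the definition of $B$ and $J$,
\[
J+J^\dagger=E^+-E\ge0,\qquad JR+RJ^\dagger=R^{1/2}E^+R^{1/2}+\tr_2\Gamma-\rho .
\]
The first relation shows that $T=(1+J)^{-1}$ exists and has norm at most one. The second shows that $(1+J)R(1+J)^\dagger\ge\tr_2\Gamma$, that is,
\begin{equation}\label{eq:T}
T(\tr_2\Gamma)T^\dagger\le R .
\end{equation}
So $S=\rho^{1/2}R^{-1/2}T$ is a contraction with $S(\tr_2\Gamma)S^\dagger\le\rho$. The same holds for the second factor. Applying a contraction to one factor can only decrease the other marginal. Hence $\tr_2\Gamma'\le\rho$ and $\tr_1\Gamma'\le\sigma$, and $\Rd(\Gamma)$ is a coupling.

In an eigenbasis of $R$, with eigenvalues $r_a$,
\[
\|R^{1/2}BR^{1/2}\|_\Fr^2=\sum_{a,b}\frac{4r_ar_b}{(\sqrt{r_a}+\sqrt{r_b})^2}|E^+_{ab}|^2\le\sum_{a,b}\frac{r_a+r_b}2|E^+_{ab}|^2\le\tr(RE^2).
\]
So $\|JR^{1/2}\|_\Fr\le|\bE(\Gamma)|$. Since $1-S=(J+1-\rho^{1/2}R^{-1/2})T$, the bound \eqref{eq:T} gives
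\[
\big\|((1-S)\otimes1)\Gamma^{1/2}\big\|_\Fr\le\|JR^{1/2}\|_\Fr+\|R^{1/2}-\rho^{1/2}\|_\Fr\le|\bE(\Gamma)|+\sqrt{d\lambda}.
\]

Put $\kappa=2|\bE(\Gamma)|+2\sqrt{d\lambda}$, $X=\Gamma^{1/2}$ and $X'=(S_1\otimes S_2)X$. From
\[
1-S_1\otimes S_2=(1-S_1)\otimes1+S_1\otimes(1-S_2)
\]
we get $\|X-X'\|_\Fr\le\kappa$. Moreover $\|X'\|_\Fr\le1$, and $|1-\tr\Gamma|=|\tr(R_1E_1)|\le\kappa$ because $\tr R_1\le2$.

If $\kappa\le1$, then $\|\Gamma-\Gamma'\|_1\le\kappa(\|X\|_\Fr+\|X'\|_\Fr)\le3\kappa$, and hence $\|\Rd(\Gamma)-\Gamma'\|_1=1-\tr\Gamma'\le4\kappa$. If $\kappa>1$, then $\|\Rd(\Gamma)-\Gamma\|_1\le1+\tr\Gamma\le3\kappa$. In both cases $\|\Rd(\Gamma)-\Gamma\|_1\le7\kappa$, which proves the claim.
\end{proof}

\end{document}
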